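\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Regret Analysis of Contextual User Browsing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a user examines a recommended item depends on its position and on the clicks made above it. UBM-LinUCB, due to He et al.\ (RecSys 2020), learns to rank under such feedback. Its regret bound was derived from two lemmas about ranked lists, a self-normalized inequality for vector martingales, and a potential lemma for batches of vectors. This paper gives a self-contained proof of about one page, with the same constants. There are three steps. First, one exchange identity compares the displayed list with any other list, so the optimal list never has to be identified. Second, expanding two squares gives a scalar recursion that controls the noise and the regularization bias together, with no Gaussian mixture or covering argument. Finally, the sum that bounds the growth of this recursion also bounds the cost of exploration. The proof covers constant and time-varying exploration parameters, including smaller ones than the original theorem allows.
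\end{abstract}

\maketitle

\section{Introduction}
A mobile shop recommends a list of items, but the screen has room for only a few of them. An item may receive no click because the user dislikes it or because the user never reaches it. The User Browsing Model (UBM) \cite{dupret2008} separates the two causes by giving each position an examination probability that depends on the latest click above it.

He et al.\ \cite{he2020} use these probabilities as weights in a ridge regression and rank items by upper confidence bounds. Their main theorem bounds the regret of this algorithm, UBM-LinUCB, over $T$ rounds with lists of length $K$ and $d$ features. A proof has to deal with three difficulties. The reward, which records whether any item is clicked, is not linear. The regression vectors depend on earlier clicks, even within one list. And the estimate is refreshed only once in every $K$ observations.

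Our goal is to settle all three with as little machinery as possible. First, we turn an arbitrary list into the displayed one by selection sort and read off the cost of each exchange. Second, we follow the squared estimation error one observation at a time. It grows by at most the leverage $h_n$ of that observation, apart from a noise term that comes with its own negative compensation. Finally, the confidence width of the same observation is at most $\sqrt{2h_n}$, so one estimate of $\sum_n h_n$ supplies both the confidence radius and the regret. The result contains Theorem~1 of \cite{he2020}. No result from the bandit literature is invoked.

\section{Related Work}
The analysis in \cite{he2020} follows \cite{wen2015,abbasi2011}. It imports the self-normalized inequality of Abbasi-Yadkori et al.\ \cite{abbasi2011}, which is proved by the method of mixtures, and a potential lemma of Li et al.\ \cite{li2016}. General treatments of contextual combinatorial bandits \cite{qin2014,takemura2021,liu2023} obtain comparable rates for related algorithms. They require an optimization oracle and a monotone, Lipschitz reward, which must be verified for each click model. For the probability of at least one click, the Lipschitz bound appears in \cite{katariya2016}.

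Both of our lemmas have clear ancestors. Exchanging two entries is the classical proof of the rearrangement inequality \cite{hardy1934}, and Kveton et al.\ \cite{kveton2014} use exchanges to compare an optimistic greedy solution with the optimum for linear rewards on a matroid. Following the squared error of ridge regression recursively is an idea of Dani et al.\ \cite{dani2008}, who finish with Freedman's inequality and an induction and obtain a radius too large for the present theorem. Absorbing the noise into a negative square is the mechanism of online-to-confidence-set conversions \cite{abbasi2012,jun2024}. Chen et al.\ \cite{chen2026} recently used it to derive self-normalized inequalities from regret bounds for online regression. The algebra of our recursion, including leverage measured after the update, is that of the Vovk--Azoury--Warmuth forecaster \cite{vovk2001,azoury2001}. The determinant estimate is standard \cite{lattimore2020}.

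In short, we claim no new concentration principle. What we add is the exchange bound for this nonlinear, position-weighted reward, and an arrangement in which one recursion and one sum replace both imported results.

\section{Problem Statement and Formulation}
This section fixes the model of \cite{he2020}, including the norm bounds listed in the appendix of that paper.

In round $t=1,\dots,T$ the learner sees a finite set $\mathcal{A}_t$ of at least $K$ items. Item $a$ has a feature vector $x_a\in\mathbb{R}^d$ with $\|x_a\|_2\le1$. Items and features may depend on the past. The attractiveness of $a$ is $\gamma(a)=x_a^\top\theta^*$, where $\theta^*$ is unknown and $\|\theta^*\|_2^2\le\beta$. The learner displays a list $S_t=(a_{1,t},\dots,a_{K,t})$ of distinct items and observes clicks $r_{k,t}\in\{0,1\}$. Given the earlier rounds, the current items and list, and the clicks above position $k$,
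\begin{equation}\label{eq:model}
\Pr(r_{k,t}=1)=w_{k,k'}\,\gamma(a_{k,t}).
\end{equation}
Here $k'$ is the last clicked position above $k$, or $0$ if there is none. The weights $w_{k,k'}\in[0,1]$ are known, and all products $w_{k,k'}\gamma(a)$ lie in $[0,1]$. Of the monotonicity assumptions in \cite{he2020} we need
\begin{equation}\label{eq:weights}
w_{1,0}\ge\dots\ge w_{K,0},\qquad w_{k,0}\le w_{k,k'}\le w_{k,k-1}.
\end{equation}

A list earns $1$ if it receives a click and $0$ otherwise. Since $k'=0$ until the first click, the expected reward of $S=(a_1,\dots,a_K)$ is
\[
f(S)=1-\prod\nolimits_{k=1}^K\bigl(1-w_{k,0}\gamma(a_k)\bigr).
\]
With $S_t^*$ a best list of round $t$, the regret is
\[
R(T)=\E\sum\nolimits_{t=1}^T\bigl[f(S_t^*)-f(S_t)\bigr].
\]

\section{The UBM-LinUCB Algorithm}
Write $\|x\|_M=\sqrt{x^\top Mx}$. We number the observations in reading order, so that position $k$ of round $t$ has index $n=(t-1)K+k$. Let $N_t$ be the set of the $K$ indices of round $t$. For a regularizer $\lambda>0$, put
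\[
r_n=r_{k,t},\quad z_n=w_{k,k'}x_{a_{k,t}},\quad V_n=\lambda I+\sum\nolimits_{i\le n}z_iz_i^\top .
\]
After $t$ rounds the algorithm of \cite{he2020} holds
\[
A_t=V_{tK},\qquad \theta_t=A_t^{-1}\sum\nolimits_{i\le tK}r_iz_i .
\]
In round $t$ it gives each item the score
\[
p_a=x_a^\top\theta_{t-1}+\alpha_t\|x_a\|_{A_{t-1}^{-1}}
\]
and displays the $K$ highest-scoring items in decreasing order of score. The parameters $\alpha_t$ are deterministic, and ties are broken arbitrarily.

\section{Theoretical Analysis}
In this section we state two lemmas and deduce the regret bound. Define
\begin{gather*}
\phi=\sum\nolimits_{k=1}^Kw_{k,k-1}^2,\qquad L_t=d\ln\Bigl(1+\frac{\phi t}{\lambda d}\Bigr),\\
h_n=z_n^\top V_n^{-1}z_n .
\end{gather*}
The constant $\phi$ is called $\phi_w'$ in \cite{he2020}. The first lemma charges the loss of a list to the overestimates of its own items.

\begin{lemma}\label{lem:swap}
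Suppose $p_a\ge\gamma(a)$ for all items, and let $S=(a_1,\dots,a_K)$ list the $K$ highest-scoring items in decreasing order of score. Then every list $S'$ satisfies
\[
f(S')-f(S)\le\sum\nolimits_{k=1}^Kw_{k,0}\bigl(p_{a_k}-\gamma(a_k)\bigr).
\]
\end{lemma}

The second lemma bounds the total leverage and, through it, the estimation error.

\begin{lemma}\label{lem:error}
For every $t\ge0$,
\[
\sum\nolimits_{n\le tK}h_n\le L_t,\qquad
\E\exp\bigl(\|\theta_t-\theta^*\|_{A_t}^2\bigr)\le e^{\lambda\beta+L_t}.
\]
\end{lemma}

Appendix~\ref{app:proofs} proves both lemmas from first principles.

\begin{theorem}\label{thm:main}
Let $\lambda\ge\phi$, and suppose that
\begin{equation}\label{eq:alpha}
\sqrt{\lambda\beta+L_t+2\ln t}\le\alpha_t\le\alpha\qquad(1\le t\le T).
\end{equation}
Then UBM-LinUCB satisfies
\[
R(T)\le2\alpha\sqrt{2TKd\ln\Bigl(1+\frac{\phi T}{\lambda d}\Bigr)}+1 .
\]
\end{theorem}

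\begin{proof}
Call round $t$ bad if $\|\theta_{t-1}-\theta^*\|_{A_{t-1}}>\alpha_t$, and good otherwise. Round $1$ is good, because $\theta_0=0$ and $A_0=\lambda I$. By Lemma~\ref{lem:error} and Markov's inequality, round $t$ is bad with probability at most $\exp(\lambda\beta+L_{t-1}-\alpha_t^2)\le t^{-2}$. A round costs at most $1$, so bad rounds contribute at most $\sum_{t\ge2}t^{-2}<1$ to $R(T)$.

In a good round, Cauchy--Schwarz gives
\[
0\le p_a-\gamma(a)\le2\alpha\|x_a\|_{A_{t-1}^{-1}}\qquad(a\in\mathcal{A}_t).
\]
Since $\sum_{n\in N_t}\|z_n\|_2^2\le\phi\le\lambda$, we also have
\begin{equation}\label{eq:double}
V_n\preceq A_{t-1}+\lambda I\preceq2A_{t-1}\qquad(n\in N_t),
\end{equation}
and hence $A_{t-1}^{-1}\preceq2V_n^{-1}$. Lemma~\ref{lem:swap} and $w_{k,0}\le w_{k,k'}$ now yield
\begin{equation}\label{eq:round}
f(S_t^*)-f(S_t)\le2\alpha\sum_{n\in N_t}\|z_n\|_{A_{t-1}^{-1}}\le2\alpha\sum_{n\in N_t}\sqrt{2h_n}.
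\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:error}, the good rounds together cost at most $2\alpha\sum_{n\le TK}\sqrt{2h_n}\le2\alpha\sqrt{2TKL_T}$.
\end{proof}

Theorem~1 of \cite{he2020} asserts the same bound when $\lambda\ge\phi\ge1$ and
\[
\alpha\ge\sqrt{L_T+2\ln(TK)}+\sqrt{\lambda\beta}.
\]
Squaring shows that the constant choice $\alpha_t=\alpha$ then satisfies \eqref{eq:alpha}. So does the schedule $\alpha_t=\sqrt{L_t+2\ln(tK)}+\sqrt{\lambda\beta}$ in the pseudocode of \cite{he2020}. The original theorem therefore follows under either reading. Appendix~\ref{app:lambda} shows that the condition $\lambda\ge\phi$ can be dropped as well.

\section{Comparison of Proofs}
We know of no other proof written for this theorem since \cite{he2020}. As a benchmark we take the shortest route we can assemble from the literature: the monotone and Lipschitz reduction \cite{qin2014,li2016,liu2023}, followed by the textbook analysis of linear bandits \cite[Chapters 19--20]{lattimore2020}. Table~\ref{tab:steps} lists what each route has to prove once citations are unfolded. Both also use Hoeffding's lemma, Markov's inequality, Cauchy--Schwarz and the determinant--trace bound.

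\begin{table}[t]
\caption{Steps in a self-contained proof.}\label{tab:steps}
\small
\begin{tabular}{p{0.15\columnwidth}p{0.41\columnwidth}p{0.29\columnwidth}}
\toprule
Task & Benchmark & This paper\\
\midrule
From lists to items & Optimality of the sorted list; monotonicity; Lipschitz bound & Identity \eqref{eq:swap}\\
\addlinespace
Confidence radius & Supermartingales indexed by $\mathbb{R}^d$; their Gaussian mixture; a separate bias bound & Scalar recursion \eqref{eq:step}, with the bias as initial value\\
\addlinespace
Sum of widths & A separate potential lemma for $K$ vectors per round & Inequality \eqref{eq:double} and the sum already used for the radius\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Confidence radius.} The route through online regression \cite{abbasi2012,chen2026} also avoids the mixture, but it introduces a forecaster, bounds its regret and converts that bound. Recursion \eqref{eq:step} applies the same cancellation directly to the error of the algorithm's own estimate. It uses the boundedness of clicks, whereas the mixture covers all sub-Gaussian noise. The theorem does not need that generality.

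\textbf{Order of the items.} The appendix of \cite{he2020} compares $S_t$ with the sorted optimal list position by position, using $\gamma(a_{k,t}^*)\ge\gamma(a_{k,t})$ and $p_{a_{k,t}^*}\le p_{a_{k,t}}$. Barring ties, both fail at $k=2$ when the two best items are displayed first in reverse order. Lemma~\ref{lem:swap} needs neither inequality, so it also closes this gap.

\section{Conclusion}
We have proved the regret bound of UBM-LinUCB, with its original constants, from an exchange identity, a scalar recursion and a telescoping determinant. The identity handles the nonlinear reward. The recursion handles the dependence between clicks. The determinant bounds the total leverage, which controls both the estimation error and the cost of exploration.

\appendix
\section{Supplement}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:swap}}
\begin{proof}
We turn $S'$ into $S$ in $K$ steps. Before step $k$ the list begins with $a_1,\dots,a_{k-1}$. Let $c$ be its $k$-th item. Since $c$ is not among these, $\gamma(c)\le p_c\le p_{a_k}$.

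If $c=a_k$, do nothing. Otherwise exchange $c$ with $a_k$. Put $u=w_{k,0}$. Put $u'=w_{j,0}$ if $a_k$ was at a position $j>k$, and $u'=0$ if it was outside the list, in which case $c$ leaves the list. Let $P\in[0,1]$ be the product of the factors of $1-f$ at the untouched positions. The exchange lowers $f$ by
\begin{align}
&P\bigl[(1-u\gamma(a_k))(1-u'\gamma(c))-(1-u\gamma(c))(1-u'\gamma(a_k))\bigr]\notag\\
&\qquad=P\,(u-u')\bigl(\gamma(c)-\gamma(a_k)\bigr).\label{eq:swap}
\end{align}
By \eqref{eq:weights}, $0\le P(u-u')\le w_{k,0}$. The last factor is at most the nonnegative number $p_{a_k}-\gamma(a_k)$. So in every case step $k$ lowers $f$ by at most $w_{k,0}(p_{a_k}-\gamma(a_k))$. Sum over $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}
\begin{proof}
Since $V_{n-1}=V_n-z_nz_n^\top$,
\[
\frac{\det V_{n-1}}{\det V_n}=\det\bigl(I-V_n^{-1}z_nz_n^\top\bigr)=1-h_n\le e^{-h_n}.
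\]
Multiply over $n\le tK$ and apply the AM--GM inequality to the eigenvalues of $A_t$, whose sum is at most $\lambda d+\phi t$. This gives the first claim:
\[
\sum_{n\le tK}h_n\le\ln\frac{\det A_t}{\lambda^d}\le d\ln\frac{\operatorname{tr}A_t}{\lambda d}\le L_t .
\]

For the second claim, define the noise $\eta_n=r_n-z_n^\top\theta^*\in[-1,1]$ and the errors
\[
\delta_n=V_n^{-1}\sum\nolimits_{i\le n}r_iz_i-\theta^*,\qquad Q_n=\|\delta_n\|_{V_n}^2 .
\]
Then $Q_0\le\lambda\beta$, $Q_{tK}=\|\theta_t-\theta^*\|_{A_t}^2$, and $V_n\delta_n=V_{n-1}\delta_{n-1}+\eta_nz_n$. Fix $n\ge1$, define $v$ by $V_nv=V_{n-1}\delta_{n-1}$, and put $g=z_n^\top v$. Thus $\delta_n=v+\eta_nV_n^{-1}z_n$. Expanding two squares gives
\begin{align*}
Q_n&=\|v\|_{V_n}^2+2g\eta_n+\eta_n^2h_n,\\
0\le\|\delta_{n-1}-v\|_{V_{n-1}}^2&=Q_{n-1}-2\|v\|_{V_n}^2+\bigl(\|v\|_{V_n}^2-g^2\bigr).
\end{align*}
Adding them and using $\eta_n^2\le1$, we obtain
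\begin{equation}\label{eq:step}
Q_n-Q_{n-1}-h_n\le2g\eta_n-g^2 .
\end{equation}

Condition on everything that precedes the click $r_n$, as in \eqref{eq:model}. This fixes $k'$, and therefore $z_n$ and $g$, and it makes $\eta_n$ a centered Bernoulli variable. Under this conditioning, $\psi(s)=\ln\E e^{s\eta_n}$ has $\psi(0)=\psi'(0)=0$. Moreover $\psi''(s)$ is the variance of a tilted Bernoulli law, so it is at most $1/4$. Hence $\psi(2g)\le g^2/2$, which is Hoeffding's lemma \cite{hoeffding1963}. By \eqref{eq:step}, $\exp(Q_n-Q_{n-1}-h_n)$ has conditional mean at most $1$. Induction on $n$ gives
\[
\E\exp\Bigl(Q_n-\sum\nolimits_{i\le n}h_i\Bigr)\le e^{Q_0}\le e^{\lambda\beta}.
\]
Take $n=tK$ and apply the first claim.
\end{proof}

\section{Arbitrary Regularization}\label{app:lambda}
This extension is not needed for the theorem of \cite{he2020}. We show that Theorem~\ref{thm:main} holds unchanged for every $\lambda>0$. Treating large confidence widths separately is a familiar device; see \cite{takemura2021}.

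The case $T=1$ is trivial, so let $T\ge2$. Then $\alpha\ge\sqrt{2\ln2}>1$. The condition $\lambda\ge\phi$ served only to show that a good round costs at most $2\alpha\sum_{n\in N_t}\sqrt{2h_n}$. Put $H=\sum_{n\in N_t}h_n$. If $H>1/2$, this bound is at least $2\alpha\sqrt{2H}>1$, so it holds automatically. If $H\le1/2$, Cauchy--Schwarz gives $z_nz_n^\top\preceq h_nV_n\preceq h_nA_t$ for $n\in N_t$. Summing, $A_t-A_{t-1}\preceq A_t/2$. Hence $V_n\preceq A_t\preceq2A_{t-1}$, and \eqref{eq:round} follows as before.

At $\lambda=\phi$ the original bound contains the term $2\sqrt{2\phi\beta TKL_T}$, and $\phi$ can be as large as $K$. For $\beta>0$ one may now take $\lambda=1/\beta$ and $\alpha_t=\alpha=\sqrt{1+L_T+2\ln T}$. This gives $R(T)=\tilde O(d\sqrt{TK})$ uniformly in the weights, with $\beta$ appearing only inside logarithms.

\end{document}
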